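\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\LOD}{\mathrm{LOD}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Hel}{\mathsf{H}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Phase Transition and the Price of Sensitivity\\ in Group Testing with a Limit of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling saves tests, but it dilutes weak samples below the limit of detection ($\LOD$) of the assay. We determine what it costs to find such samples in the model of Li, Chai, Rao and Zhang, which has log-normal viral loads, a sharp $\LOD$ and dispensing errors. Let $c(\alpha)k\ln(n/k)$ be the least number of tests with which a non-adaptive design, using arbitrary sample volumes, finds all but a fraction $\alpha$ of about $k$ positives among $n$ samples. We prove that a phase transition occurs where the mean load of the whole population equals the $\LOD$. Above this point dilution costs nothing: $c(\alpha)=(1-\alpha)/\ln2$, and for $k=n^\theta$ exact recovery needs no more tests than in noiseless Boolean group testing. Below it $c(\alpha)$ diverges as $\alpha\to0$, and we find its asymptotics, including the constant. Designs with equal volumes behave differently. Dispensing errors of any fixed size make their cost diverge at every mean load, again with a constant that we identify. With exact dispensing their cost is bounded if and only if the mean load reaches the $\LOD$. All upper bounds on the cost of partial recovery are attained by a score-based decoder that runs in time $O(n\log(n/k))$.
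\end{abstract}

\section{Introduction}
Pooled testing lets a laboratory screen many more people than it has tests. Its cost is sensitivity. Viral loads differ between infected people by orders of magnitude, and a sample that would be detected alone may be missed once it is mixed with many negative ones \cite{lin}. The basic design question is how many tests are needed to find a prescribed fraction of the positives.

The answer is known for Boolean group testing, which goes back to Dorfman \cite{dorfman} and assumes that one positive always makes a pool positive. With $k$ positives among $n$ samples, about $k\log_2(n/k)$ non-adaptive tests are necessary and sufficient to find almost all of them \cite{sc}. For $k=n^\theta$, the threshold for finding all of them is \cite{cghl,bps}
\begin{equation}\label{eq:bool}
m_{\mathrm B}=\max\Big\{k\log_2\frac nk,\ \frac{k\log_2k}{\ln2}\Big\}.
\end{equation}

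Several variants reflect dilution indirectly. One can cap the pool size \cite{ggjz,tts}, or let the outcome depend randomly on the number of positives in the pool \cite{as,cjz}. One can also require a minimum number of positives, a setting with several recent sharp results \cite{hmr,algtgt,tms}. In all of these models the positives are interchangeable. None of them has a sample that is weak in every pool it enters.

Persistent signal strengths do appear in sparse support recovery. Scarlett and Cevher \cite{sc} bound the number of measurements for partial recovery with random nonzero entries, and Luneau, Barbier and Macris \cite{lbm} compute the limiting mean-square error in sparse generalized linear models. Both works use i.i.d.\ matrices and decoders with no efficiency guarantee. Neither faces the constraint that defines dilution, namely that the samples in a pool share one unit of volume.

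Li, Chai, Rao and Zhang \cite{li} recently proposed a direct model (see also \cite{li2}). Loads are log-normal, dispensed volumes are perturbed, and a pool is positive when its concentration reaches the $\LOD$. They state that a score-based decoder recovers the support from $O(k\log n)$ Bernoulli pools, and they leave open the design of pools tailored to the model. Their guarantee does not hold as stated (Remark~\ref{rem:source}). This leaves the question of whether \emph{any} design succeeds with $O(k\log n)$ tests.

We answer that question. The deciding quantity is the concentration of the \emph{grand pool}, the mixture of all $n$ samples. Our contributions are as follows.
\begin{enumerate}
\item If the expected concentration of the grand pool exceeds the $\LOD$, then $(1-\alpha+o(1))k\log_2(n/k)$ tests are necessary and sufficient to miss only a fraction $\alpha$ of the positives. For $k=n^\theta$, exact recovery is possible with $(1+o(1))m_{\mathrm B}$ tests (Theorem~\ref{thm:above}).
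\item If it is below the $\LOD$, no design with $O(k\log(n/k))$ tests has a vanishing miss rate. With dispensing errors, as $n\to\infty$ and then $\alpha\to0$, the optimal number of tests is
\begin{equation}\label{eq:law}
(1+o(1))\,\frac{n\cdot\LOD}{\kappa\,x_\alpha}\cdot\frac{\ln(n/k)}{\ln(1/\alpha)} .
\end{equation}
Here $x_\alpha$ is the $\alpha$-quantile of the load, and $\kappa$ is given by an optimization over a single pool (Theorem~\ref{thm:below}).
\item For equal-volume designs, which include those of \cite{li}, dispensing errors remove the transition: \eqref{eq:law} holds at every mean load, with an explicit constant. Without dispensing errors the transition is present (Theorem~\ref{thm:equal}).
\item We give a linear program that brackets the optimum at each fixed $\alpha$, and a nearly linear-time decoder that attains its upper bound (Theorem~\ref{thm:lp}).
\end{enumerate}

Several tools are borrowed. Conditioning on part of the support, and the form of the two bounds in Theorem~\ref{thm:lp}, follow \cite{as,sc}. Spatial coupling was brought to group testing in \cite{cghl}. Our analysis of it adapts the shift argument of \cite{yjnp}, and successive thresholding is used as in \cite{jb}. Shifting a one-bit measurement by a known offset is a familiar device \cite{ksw}. Here the offset has to be made from the samples themselves and paid for in volume, and this is the source of the transition.

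Section~\ref{sec:model} states the problem and Section~\ref{sec:alg} gives the design and the decoder. Sections~\ref{sec:arb} and~\ref{sec:eq} treat arbitrary and equal volumes, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\textit{Notation:} Entropy $H$ and mutual information $I$ are in nats. The binary entropy and divergence are $h(\cdot)$ and $D(\cdot\|\cdot)$. We write $\II$ for an indicator, $\Phi$ for the standard normal distribution function, $\delta_w$ for the unit mass at $w$, and $|\nu|$ for the total mass of a measure $\nu$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
Each of $n$ samples is positive independently with probability $\rho$, and $\cS$ is the set of positives. We assume only that $k=n\rho\to\infty$ and $\rho\to0$, and we put $L=\ln(n/k)$. Sample $j$ has load $x_j$, which is zero for $j\notin\cS$. Efficient Boolean designs use pools of about $n/k$ samples, so we measure loads on the scale at which such pools begin to fail:
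\[
\xi_j=\rho\,x_j/\LOD .
\]
The values $\xi_j$, $j\in\cS$, are independent with a fixed law $F$, under which $\ln\xi\sim\mathcal N(\mu,\sigma^2)$ and $\sigma>0$. From now on ``load'' refers to $\xi_j$. Let $t_\beta=\exp(\mu+\sigma\Phi^{-1}(\beta))$ be the $\beta$-quantile of $F$. The mean
\[
\bar\xi=e^{\mu+\sigma^2/2}=\frac1{\LOD}\,\EE\Big[\frac1n\sum_jx_j\Big]
\]
is the expected concentration of the grand pool in units of the $\LOD$.

A design specifies the volume $A_{i,j}\ge0$ of sample $j$ in pool $i$, and a volume $d_i\ge0$ of virus-free buffer. The outcomes are
\begin{equation}\label{eq:model}
y_i=\II\left(\frac{\sum_j(1+\epsilon_{i,j})A_{i,j}x_j}{d_i+\sum_j(1+\epsilon_{i,j})A_{i,j}}\ge\LOD\right),\qquad i=1,\dots,m.
\end{equation}
In the \emph{noisy} setting the $\epsilon_{i,j}$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables conditioned on $[-\epsilon_{\max},\epsilon_{\max}]$, where $\sigma_\epsilon>0$ and $0<\epsilon_{\max}<1$ are fixed. In the \emph{noiseless} setting $\epsilon_{i,j}=\epsilon_{\max}=0$. We write $e_\pm=1\pm\epsilon_{\max}$. The buffer volume is exact, as it is in the limit of many small aliquots.

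A design has \emph{equal volumes} if the nonzero entries within each row of $A$ coincide. The measurements of \cite{li} are the case of binary $A$ and no buffer.

\subsection{Recovery Criterion}
Designs and decoders may be randomized and may depend on $\rho$, $F$ and the error law. For $\alpha\in(0,1)$, let $c(\alpha)$ be the infimum of all $c$ for which some designs with $m\le ckL$ tests and some decoders achieve
\begin{equation}\label{eq:crit}
\EE|\cS\setminus\hat\cS|\le(\alpha+o(1))k,\qquad \EE|\hat\cS\setminus\cS|=o(k)
\end{equation}
as $n\to\infty$. This asks for recall $1-\alpha$ with precision tending to one. Define $c_\eq(\alpha)\ge c(\alpha)$ in the same way for equal-volume designs. Our lower bounds remain valid if the second condition is relaxed to $\EE|\hat\cS|\le ke^{o(L)}$. They therefore also cover protocols that send $O(kL)$ suspects to individual retesting.

\begin{remark}\label{rem:source}
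Theorems 1 and 2 of \cite{li} assert that the failure probability becomes arbitrarily small once $m$ is large. Suppose there is one positive, placed uniformly at random. If $x<\LOD$ for that sample, every pool is negative. So the failure probability is at least $(1-1/n)\PP(x<\LOD)$ for every $m$. The proofs in \cite{li} apply Bernstein's inequality to score increments that share the same loads and are therefore dependent. We do not use those theorems.
\end{remark}

\section{Pooling Design and Decoding Algorithm}\label{sec:alg}
\subsection{Pool Types}
A \emph{type} $T=(v,\nu)$ consists of a number $v\ge0$ with $v\bar\xi<1$ and a finitely supported finite measure $\nu$ on $(0,\infty)$ such that
\[
d(T):=1-v-\int w\,d\nu(w)\ge0 .
\]
A pool of type $T$ takes volume $v/n$ from every sample and volume $d(T)$ of buffer. In addition, each sample independently becomes a \emph{member of weight $w$} with probability $\nu(\{w\})/k$, and then contributes a further volume $\rho w$. Equal-volume types are those of the form $(0,\lambda\delta_w)$.

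As $n\to\infty$, the weights and loads of the positive members form a Poisson process $\Pi$ with intensity $\nu\otimes F$. The \emph{level} of the pool, meaning its concentration divided by the $\LOD$, and its outcome converge in law to
\begin{equation}\label{eq:Z}
Z=v\bar\xi+\sum_{(w,\xi)\in\Pi}w(1+\epsilon)\xi,\qquad Y=\II(Z\ge1),
\end{equation}
where each point has its own error. The grand pool thus lowers the threshold for the members from $1$ to $1-v\bar\xi$.

Given $\beta\in(0,1]$, call a positive \emph{weak} if its load is below $t_\beta$ and \emph{strong} otherwise. Let $\Pi_\beta$ consist of the strong points of $\Pi$. A \emph{profile} $\pi$ is a finitely supported finite measure on types with $\nu\ne0$. It stands for $\pi(T)kL$ pools of each type $T$. Define
\begin{align}
I_T(\beta)&=I(Y;\Pi\mid\Pi_\beta),\qquad I_\pi(\beta)=\sum_T\pi(T)I_T(\beta),\nonumber\\
C(\alpha)&=\inf\big\{|\pi|:\ I_\pi(\beta)\ge\beta\ \text{ for all }\beta\in[\alpha,1]\big\}.\label{eq:lp}
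\end{align}
Let $C_\eq(\alpha)$ be the same infimum over profiles of equal-volume types.

\subsection{Successive Score-Based Recovery Algorithm}
Fix a profile $\pi$. The construction uses small constants $\eta,\gamma,\omega$ and large integers $s<\ell$, which are chosen in Appendix~\ref{app:lp}.

\emph{Load bins.} Let $X_j$ count the positive pools of which $j$ is a member. For a sample of load $\xi$, the ratio $X_j/L$ is close to the bounded nondecreasing function
\[
g(\xi)=\sum_T\pi(T)\int\PP\big(Z+w(1+\epsilon)\xi\ge1\big)\,d\nu(w).
\]
We use this count to estimate loads. Starting from $g(0)$, cover the range of $g$ by consecutive cells of length at most $\omega$, whose endpoints are not atoms of the law of $g(\xi)$. The preimages of positive $F$-mass are intervals, called bins $0,1,\dots,R$ in increasing order. Let $f_r$ be the mass of bin $r$. We have $g(0+)=g(0)$. Also $g(\xi)>g(0)$ for $\xi>0$, since $Z$ has a positive density on $(v\bar\xi,\infty)$. Hence bin $0$ has endpoints $0$ and some $t_*>0$, and $f_0\to0$ as $\omega\to0$.

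\emph{Scores.} For $u\in[0,1]^{R+1}$, reveal each point of $\Pi$ in bin $r$ with probability $u_r$. Let $N$ count the revealed points by bin and weight, and let $\mathbf e_{r,w}$ be the corresponding unit vector. Flip $Y$ with probability $\gamma$ to get $\tilde Y$. For each type put $q_u(N)=\PP(\tilde Y=1\mid N)$. This is defined for every count vector, by adding points with those counts to an independent unrevealed process. Let
\begin{align*}
J_r(u)&=\sum_T\pi(T)\int\EE\,D\big(q_u(N+\mathbf e_{r,w})\,\|\,q_u(N)\big)\,d\nu(w),\\
\psi(y;q',q)&=y\ln\frac{q'}q+(1-y)\ln\frac{1-q'}{1-q}.
\end{align*}

\emph{Coupled design.} Divide the samples into $\ell$ equal blocks, indexed modulo $\ell$. Window $a$ consists of blocks $a-s+1,\dots,a$ and receives $\pi(T)kL/\ell$ pools of each type $T$. These pools draw their members from the window only, with probabilities $\nu(\{w\})\ell/(sk)$.

Window $0$ also receives $M_0(s/\ell)kL$ \emph{seed pools} of type $(0,\lambda_0\delta_{1/\lambda_0})$, where $\lambda_0=e_-t_*$. In \eqref{eq:Z}, any member with load at least $t_*$ makes a seed pool positive. Let $q_*=\PP(\tilde Y=1)<1-\gamma$ for this type, and set $M_0=2/(\lambda_0D(1-\gamma\|q_*))$. The \emph{seed score} of $j$ is the sum of $\psi(\tilde y_i;1-\gamma,q_*)$ over its seed pools. Seed pools are used for nothing else.

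The decoder keeps bits $z_{b,r}$, which record whether bin $r$ of block $b$ has been processed. Put $u^a=\frac1s\sum_{b=a-s+1}^az_b$, where $z_b=(z_{b,r})_r$. The score of a sample $j$ with label $r$ is
\begin{equation}\label{eq:score}
Q_j=\sum_{i\ni j}\psi\big(\tilde y_i;\,q_{u^a}(N_i+\mathbf e_{r,w}),\,q_{u^a}(N_i)\big).
\end{equation}
The sum runs over the pools of which $j$ is a member. In each term, $a$ is the window of pool $i$, $w$ is the weight of $j$ in it, and $N_i$ counts its previously accepted members by label and weight.

\begin{algorithm}[h]
\caption{Successive Score-Based Recovery}\label{alg}
\begin{algorithmic}[1]
\STATE Label each $j$ with the bin whose cell contains $X_j/L$, or with $0$ if there is none.
\STATE Flip each outcome independently with probability $\gamma$ to get $\tilde y$.
\STATE In window $0$, accept every sample with label at least $1$ and seed score at least $(1+\eta)L$.
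\STATE Set $z_{b,r}=1$ if $b$ is in window $0$ and $r\ge1$, and $z_{b,r}=0$ otherwise.
\WHILE{some $(b,r)$ has $r\ge1$, $z_{b,r}=0$ and $\frac1s\sum_{a=b}^{b+s-1}J_r(u^a)\ge1+3\eta$}
\STATE Simultaneously accept all $j$ in block $b$ with label $r$ and $Q_j\ge(1+\eta)L$. Then set $z_{b,r}=1$.
\ENDWHILE
\RETURN the accepted samples, or $\emptyset$ if there are more than $2k$.
\end{algorithmic}
\end{algorithm}

The order of the iterations does not depend on the data or on $n$. The required values $q_u(N)$ form a finite table, because $q_u(N)=1-\gamma$ once $N$ has enough points outside bin $0$. Each of the at most $\ell R$ iterations passes once over the memberships, so the expected running time is $O(nL)$.

\subsection{Theoretical Performance Guarantees}
The first lemma explains the role of $\bar\xi$. When $\bar\xi<1$, no choice of volumes can hold the level of a pool just under the threshold.

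\begin{lemma}\label{lem:anti}
Let $\bar\xi<1$ and $\Delta=(1-\bar\xi)/4$. Let $Z$ be either the level \eqref{eq:Z} of a type, or a sum $\sum_{j\le n}w_j(1+\epsilon_j)\xi_j$ with $w_j\ge0$ and $\rho\sum_jw_j\le1$. Let $w^*$ be the largest weight of a positive in $Z$, or $0$ if there is none. For every interval $\mathcal I\subset[1-2\Delta,\infty)$ and every $b\in(0,\infty]$,
\[
\PP(Z\in\mathcal I,\ w^*\le b)=O\big(\min(1,b)\cdot\mathrm{length}(\mathcal I)\big).
\]
The implied constant depends only on $F$ and the error law.
\end{lemma}
\begin{proof}See Appendix~\ref{app:anti}.\end{proof}

\begin{theorem}[Bounds at Every Miss Rate]\label{thm:lp}
In both settings, the following hold for $\alpha\in(0,1)$ and $1<K\le1/\alpha$.
\begin{enumerate}
\item[(a)] $c(\alpha)\le C(\alpha)$ and $c_\eq(\alpha)\le C_\eq(\alpha)$. Algorithm~\ref{alg} achieves these bounds.
\item[(b)] $c(\alpha)\ge(1-\alpha)/\ln2$.
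\item[(c)] $c_\eq(\alpha)\ge(1-1/K)\,C_\eq(K\alpha)$. If $\bar\xi<1$, then also $c(\alpha)\ge(1-1/K)\,C(K\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lp}.\end{proof}

\section{Optimal Number of Tests for Arbitrary Volumes}\label{sec:arb}
\subsection{Grand Pool Above the Limit of Detection}
If $\bar\xi>1$, a volume slightly less than $1/\bar\xi$ of the grand pool brings a pool to just under the threshold. A volume $1-1/\bar\xi$ remains for the members, and a very small load among them then makes the pool positive.

\begin{theorem}[Above the Transition]\label{thm:above}
Let $\bar\xi>1$. In both settings,
\[
c(\alpha)=\frac{1-\alpha}{\ln2}\qquad\text{for every }\alpha\in(0,1).
\]
If $k=n^\theta$ with $\theta\in(0,1)$, then for every $\delta>0$ there are a design with at most $(1+\delta)m_{\mathrm B}$ tests and a polynomial-time decoder such that $\hat\cS=\cS$ w.h.p.
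\end{theorem}
\begin{proof}See Appendix~\ref{app:above}.\end{proof}

\subsection{Grand Pool Below the Limit of Detection}
For a type $T$, let $Z^+=v\bar\xi+e_+\sum_{(w,\xi)\in\Pi}w\xi$ be the highest level that dispensing errors can produce. With a fresh error $\epsilon$, define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{T,\ z>0}\ \frac{d(T)}{z}\,\PP\big(Z^+<1\le Z+(1+\epsilon)z\big),\qquad
\kappa_\eq=\sup_{y>0}\ y\,\PP(1+\epsilon\ge y).
\end{equation}
Here $T$ serves as a background, and its spare volume $d(T)$ is filled with samples whose weight makes a weak positive add $z$ to the level. The event in \eqref{eq:kappa} says that the pool then turns positive although the background alone could not. The choice $T=(0,0)$ gives $\kappa\ge\kappa_\eq$, and $e_-\le\kappa_\eq\le1$.

The main step is a bound on the information that one pool can carry about weak positives.

\begin{lemma}\label{lem:pool}
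As $\beta\to0$, the following hold.
\begin{enumerate}
\item[(a)] If $\bar\xi<1$, then $\sup_TI_T(\beta)=O(\beta t_\beta\ln(1/\beta))$ in both settings.
\item[(b)] If $\bar\xi<1$, then $\sup_TI_T(\beta)\le(\kappa+o(1))\beta t_\beta\ln(1/\beta)$ in the noisy setting.
\item[(c)] For every $\bar\xi$, the supremum over equal-volume types is at most $(\kappa_\eq+o(1))\beta t_\beta\ln(1/\beta)$ in the noisy setting.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:pool}.\end{proof}

\begin{theorem}[Below the Transition]\label{thm:below}
Let $\bar\xi<1$. In the noisy setting $\kappa$ is finite, and
\[
c(\alpha)=\frac{1+o(1)}{\kappa\,t_\alpha\ln(1/\alpha)}\qquad\text{as }\alpha\to0 .
\]
In the noiseless setting, $c(\alpha)$ and $c_\eq(\alpha)$ are both $\Theta\big(1/(t_\alpha\ln(1/\alpha))\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:final}.\end{proof}

\begin{remark}
Multiplying by $kL$ gives \eqref{eq:law}. Below the transition $c(\alpha)=\exp\big((\sigma+o(1))\sqrt{2\ln(1/\alpha)}\big)$, which is unbounded. An exact decoder satisfies \eqref{eq:crit} for every $\alpha$ once outputs larger than $2k$ are discarded. Hence, for $k=n^\theta$ and $\bar\xi\ne1$, \emph{exact recovery from $O(k\log n)$ non-adaptive tests is possible if and only if $\bar\xi>1$.}
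\end{remark}

\section{Optimal Number of Tests for Equal Volumes}\label{sec:eq}
With equal volumes, the samples that raise the level of a pool have the same weight as the samples being sought. A very large pool can still sit near the threshold, and the decoder can subtract the strong loads once it has estimated them. It cannot subtract their dispensing errors.

\begin{theorem}[Equal Volumes]\label{thm:equal}
\leavevmode
\begin{enumerate}
\item[(a)] In the noisy setting, for every value of $\bar\xi$,
\[
c_\eq(\alpha)=\frac{1+o(1)}{\kappa_\eq\,t_\alpha\ln(1/\alpha)}\qquad\text{as }\alpha\to0 .
\]
A binary pooling matrix without buffer achieves this.
\item[(b)] In the noiseless setting, $\sup_\alpha c_\eq(\alpha)<\infty$ if and only if $\bar\xi\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:final}.\end{proof}

\begin{remark}
Let $\bar\xi>1$ and $\alpha\to0$. By Theorem~\ref{thm:equal}, dispensing errors of any fixed size raise the cost of equal-volume pooling by an unbounded factor. By Theorem~\ref{thm:above}, unequal volumes remove this loss completely.
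\end{remark}

\section{Conclusion}\label{sec:concl}
In the model of \cite{li}, the cost of dilution depends on whether the mixture of all samples is detectable. If it is, Boolean test counts are achievable despite dispensing errors. If it is not, every non-adaptive design pays \eqref{eq:law} for high sensitivity.

Three cases remain open: $\bar\xi=1$ with arbitrary volumes and noise, the constant in the noiseless part of Theorem~\ref{thm:below}, and the exact optimum at fixed $\alpha$ outside Theorem~\ref{thm:above}. The results are asymptotic and rely on the sharp threshold in \eqref{eq:model}. The design of Theorem~\ref{thm:above} also needs an accurate value for the concentration of the grand pool. For widely spread loads, this calls for a very large $k$ or a preliminary measurement.

\appendices
\section{Proof of Lemma~\ref{lem:anti}}\label{app:anti}
If $w^*=0$, then $Z\le\bar\xi$ and $Z\notin\mathcal I$. Otherwise order the positives by decreasing weight, breaking ties by index or by independent uniform marks. Condition on the position of the first one, and call its weight $w$. Then $Z=w\zeta+Z'$, where $\zeta=(1+\epsilon)\xi$ is independent of $Z'$ and has density $O(1/(1+\zeta^2))$.

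The remainder $Z'$ has mean at most $\bar\xi$ and involves only weights at most $w$. By the volume constraint, its variance is $O(w)$ and its fourth central moment is $O(w^2+w^3)$. Since $1-3\Delta=\bar\xi+\Delta$,
\[
\PP(Z'\ge1-3\Delta)=O(\min(1,w^2)).
\]
On this event we bound the density of $w\zeta$ by $O(1/w)$. Off it, $Z\in\mathcal I$ requires $w\zeta\ge\Delta$, and there the density of $w\zeta$ is $O(w/(w^2+\Delta^2))$. Both contributions are $O(\min(w,1/w))$ times the length of $\mathcal I$. Averaging over $w\le b$ proves the lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
We use two continuity facts. If two bits differ with probability $p$, their entropies given a common variable differ by at most $h(p)$. Also, the conditional entropy of a bit is uniformly continuous in the joint law under total variation. Indeed, it is within $O(p)$ of the least expected logarithmic loss of a predictor with values in $[p,1-p]$, and such losses are bounded.

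\subsection{Upper Bound}
Let $\pi$ be feasible in \eqref{eq:lp}. After multiplying $\pi$ by a factor arbitrarily close to one, there is $\eta\in(0,1/8)$ with
\begin{equation}\label{eq:margin}
I_\pi(\beta)\ge\beta+8\eta\qquad\text{for all }\beta\in[\alpha,1].
\end{equation}

\subsubsection{The potential}
Let $G(u)=\sum_T\pi(T)\,\EE\,h(q_u(N))$. We claim that
\begin{equation}\label{eq:grad}
\frac{\partial G}{\partial u_r}=-f_rJ_r(u),\qquad 0\le J_r(u)\le\bar J:=\ln(1/\gamma)\sum_T\pi(T)|\nu| ,
\end{equation}
and that $J_r(u)$ is nondecreasing in $r$ and in $u$.

Write $q=q_u(N)$ and $q'=q_u(N+\mathbf e_{r,w})$. Raising $u_r$ moves Poisson intensity from the unrevealed to the revealed counts at rate $f_r\nu$. So the derivative of $\EE\,h(q)$ is
\[
f_r\int\EE\big[h(q')-h(q)-h'(q)(q'-q)\big]\,d\nu=-f_r\int\EE\,D(q'\|q)\,d\nu .
\]
The bound $\bar J$ holds because $q,q'\in[\gamma,1-\gamma]$. Monotonicity in $r$ holds because $q'\ge q$ and $q'$ is nondecreasing in $r$. Finally, $\EE\,D(q'\|q)$ is the divergence between the laws of $(N,\tilde Y)$ with and without one extra uncounted point. Lowering $u$ thins $N$ in the same way under both laws, so data processing gives monotonicity in $u$.

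For $0\le r\le R+1$, let $\mathbf 1_r$ be the indicator vector of the bins $r,\dots,R$, and let $\beta_r=f_0+\dots+f_{r-1}$. Resample every load of $\Pi$ within its bin, one point at a time in random order. At each step the other points keep their joint law. By Mecke's formula \cite{lp} and monotonicity, the expected number of changes of the outcome, summed with weights $\pi(T)$, is $\EE|g(\xi)-g(\xi')|\le\omega$, where $\xi'$ is the resampled load. The resampled and flipped outcome depends on $\Pi_{\beta_r}$ only through its bin counts. By concavity of $h$, for small $\gamma$ and $\omega$,
\begin{equation}\label{eq:approx}
\Big|G(\mathbf 1_r)-\sum_T\pi(T)H(Y\mid\Pi_{\beta_r})\Big|\le|\pi|\,h\big(\gamma+\omega/|\pi|\big),
\end{equation}
where $\Pi_0=\Pi$.

Choose $\gamma$ and then $\omega$ so that the right side of \eqref{eq:approx}, $f_0\bar J$ and $2\omega\ln(1/\gamma)$ are all at most $\eta$. Take $s\ge\bar J/\eta$. The design has $(|\pi|+M_0s/\ell)kL$ pools, and a large $\ell$ makes the second term as small as we wish. It has equal volumes if $\pi$ does.

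\subsubsection{The loop reaches every block}
Consider the final values of $z$ and $u^a$, extended periodically. By the two monotonicity properties, each $z_b$ is one of the vectors $\mathbf 1_r$. Hence their coordinatewise minimum is $\mathbf 1_{r^*}$ for some $r^*\ge1$. We show that $\beta_{r^*}<\alpha$.

For $b>-s$, let $\underline z_b=\min_{-s<b'\le b}z_{b'}$. For $a\ge0$, let $\underline u^a\le u^a$ be the window averages of $\underline z$. They decrease from $\underline u^0=\mathbf 1_1$ to $\mathbf 1_{r^*}$. For $1\le r<r^*$, let $b(r)\ge1$ be the first index with $z_{b(r),r}=0$. Coordinate $r$ drops by $1/s$ between $\underline u^{a-1}$ and $\underline u^a$ exactly when $b(r)\le a<b(r)+s$. Integrating \eqref{eq:grad} along these steps gives
\begin{align*}
G(\mathbf 1_{r^*})-G(\mathbf 1_1)
&\le\sum_{1\le r<r^*}\frac{f_r}s\sum_{a=b(r)}^{b(r)+s-1}J_r(\underline u^{a-1})\\
&\le\sum_{1\le r<r^*}f_r\Big(\frac{\bar J}s+\frac1s\sum_{a=b(r)}^{b(r)+s-1}J_r(u^{a})\Big)\le\beta_{r^*}+4\eta .
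\end{align*}
The last inequality holds because the loop stopped without processing $(b(r),r)$. Also $G(\mathbf 1_1)-G(\mathbf 1_0)\le f_0\bar J\le\eta$. With \eqref{eq:approx}, this gives $I_\pi(\beta_{r^*})\le\beta_{r^*}+7\eta$. So $\beta_{r^*}<\alpha$ by \eqref{eq:margin}.

\subsubsection{Ideal statistics}
Define the ideal outcome of a pool by applying \eqref{eq:Z} to its positive members. Its actual volume tends to $1$ in probability, the grand pool contributes $v\bar\xi+o(1)$ to its level, and $Z$ has no atom at $1$. So w.h.p.\ the actual and ideal outcomes differ in $o(m)$ pools.

Fix a step of the algorithm. Compute the statistics from the ideal outcomes, and let $N_i$ count the true positives of the processed pairs $(b,r)$. Condition on the loads. W.h.p.\ each block has $(1+o(1))k/\ell$ positives, whose empirical distribution function is uniformly close to $F$. The pools are now independent. In window $a$, the pair formed by $N_i$ and the ideal level converges in law to $(N,Z)$ under $u^a$, also after deleting any one sample. The only atom of $Z$ comes from $\Pi=\emptyset$, and the probability of that event converges too. The convergence is therefore uniform over thresholds on the level.

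Consider a positive $j$ with load $\xi$. Then $X_j$ has mean $(g(\xi)+o(1))L$. If $j$ belongs to the pair $(b,r)$ being processed, then $Q_j/L$ has mean at least
\[
\frac1s\sum_{a=b}^{b+s-1}J_r(u^a)-2\omega\ln(1/\gamma)-o(1)\ge1+2\eta-o(1).
\]
To see this, replace $\xi$ by a random load from bin $r$. This gives the average of the $J_r(u^a)$ in the limit. It changes at most $(\omega+o(1))L$ of the outcomes in expectation, and $|\psi|\le\ln(1/\gamma)$. In the seed step, a load of at least $t_*$ has mean seed score $(2+o(1))L$. All these statistics have variance $O(L)$. By Chebyshev's inequality, w.h.p.\ they are within $o(L)$ of their means for all but $o(k)$ positives.

For a negative $j$, the memberships are independent of the ideal outcomes and of the $N_i$. Given those,
\[
\EE\,e^{Q_j}\le\exp\Big(\sum_{i,w}p_{i,w}\big(e^{\psi_{i,w}}-1\big)\Big),
\]
where $p_{i,w}=O(1/k)$ is a membership probability and $\psi_{i,w}$ is the corresponding term of \eqref{eq:score}. The exponent is the same for all negatives in the block. Each $e^{\psi_{i,w}}$ is a bounded likelihood ratio for the limiting law, so its mean is $1+o(1)$. Hence the exponent is $o(L)$ w.h.p. Markov's inequality then gives $\PP(Q_j\ge(1+\eta/2)L)\le\rho^{1+\eta/3}$, so only $o(k)$ negatives reach this value. The same argument applies to seed scores.

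\subsubsection{Errors do not spread}
There is a constant $M$ with the following property. For every $\theta>0$ there is $\theta'>0$ such that, w.h.p., every set of $k'=\lceil\theta k\rceil$ samples has
\begin{itemize}
\item at most $Mk'L$ memberships in total, and
\item fewer than $\theta k'L$ memberships in any set of at most $\theta'm$ pools.
\end{itemize}
Indeed, there are at most $e^{2k'L}$ sets of samples and $e^{mh(\theta')}$ sets of pools. The two counts are sums of independent indicators, with means $O(k'L)$ and $O(\theta'k'L)$. The bound $\PP(B\ge x)\le(e\,\EE B/x)^x$ for such sums makes both failure probabilities at most $e^{-4k'L}$ when $M$ is large and $\theta'$ is small. We may also assume $mh(\theta')\le k'L$, so a union bound applies.

Thus $o(k)$ wrong decisions affect $o(m)$ pools. In turn, $o(m)$ affected pools change the statistics by $o(L)$ for all but $o(k)$ samples. Since $g(\xi)$ almost surely avoids the endpoints of the cells, all but $o(k)$ positives are labelled correctly. By induction over the boundedly many steps, w.h.p.\ the accepted set differs in $o(k)$ samples from the set of positives of the processed pairs. These pairs include every bin $r\ge r^*$ of every block. As $\beta_{r^*}<\alpha$ and $|\hat\cS|\le2k$, condition \eqref{eq:crit} follows. This proves (a).

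\subsection{Lower Bounds}
\subsubsection{Information about the weak positives}
We condition throughout on the randomness of the design and the decoder. Let $\boldsymbol\xi$ be the load vector, $\boldsymbol\xi_\beta$ the same vector with weak loads set to zero, and $W$ the indicator vector of the weak positives. Given $\boldsymbol\xi_\beta$, the entries of $W$ are independent, and each equals one with probability at most $\rho/(1-\rho)$. So $H(W\mid\boldsymbol\xi_\beta)\ge\beta k(L-1)$.

Put $M=2+\EE|\hat\cS|/k=e^{o(L)}$. Predict $W_j=1$ with probability $1/M$ for $j\in\hat\cS$, and with probability $\rho$ otherwise. The logarithmic loss of this predictor gives
\[
H(W\mid y)\le L\,\EE|\cS\setminus\hat\cS|+k\ln M+O(k)\le(\alpha+o(1))kL .
\]
The outcomes are independent given $\boldsymbol\xi$. Therefore, uniformly in $\beta$,
\begin{equation}\label{eq:genie}
(\beta-\alpha-o(1))kL\le I(\boldsymbol\xi;y\mid\boldsymbol\xi_\beta)\le\sum_{i=1}^mI(\boldsymbol\xi;y_i\mid\boldsymbol\xi_\beta).
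\end{equation}
Taking $\beta=1$ proves (b).

We show below that each term on the right of \eqref{eq:genie} is at most $o(1)$ plus a finite average of functions $I_T(\beta)$. The bound is uniform in the pool and in $\beta$, and the types do not depend on $\beta$. A design with $m\le ckL$ then yields a profile of mass at most $c$ with $I_\pi(\beta)\ge\beta-\alpha-o(1)$. For $\beta\ge K\alpha$ this is at least $(1-1/K-o(1))\beta$, and rescaling $\pi$ proves (c).

\subsubsection{Equal volumes}
Take a pool with $n'$ unit volumes and buffer $d$. Put $\lambda=\rho n'$ and $\tau=\rho(n'+d)\ge\lambda$. The pool is positive when
\[
\sum_j(1+\epsilon_j)\xi_j\ge\tau+\rho\sum_j\epsilon_j .
\]
The last term has variance at most $\rho\lambda$. Deleting it changes the outcome with probability $o(1)$, uniformly over pools, as we check along subsequences. If $\lambda\to0$, the pool has no positive w.h.p.\ and both outcomes are zero. If $\lambda$ has a positive finite limit, the left side has a limit law with no atom in $(0,\infty)$. If $\lambda\to\infty$, the left side is asymptotically normal with variance $\Theta(\lambda)$. Finally, the number of positives is within total variation $\rho$ of a Poisson variable with mean $\lambda$ \cite{bh}. The continuity facts give the claim with the type $(0,\lambda\delta_{1/\tau})$.

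\subsubsection{Arbitrary volumes with $\bar\xi<1$}
Scale the pool so that $d+\sum_jA_j=1$. At most $\rho^{-1/2}$ samples have $A_j>\sqrt\rho$, and w.h.p.\ they are all negative. Add their actual volumes, the buffer and the nominal volumes of the other samples. Round the sum up to a multiple of $\rho$ and call it $V$. Then $V\ge e_-$, and the actual volume of the pool differs from $V$ by $O(\rho^{1/4})$ in root mean square.

The variable $V$ is independent of the loads, so conditioning on it can only increase the information. Give the other samples weights $w_j=A_j/(\rho V)$, which satisfy $\rho\sum_jw_j\le1$. By Lemma~\ref{lem:anti}, the outcome equals $\II(\sum_jw_j(1+\epsilon_j)\xi_j\ge1)$ with probability $1-o(1)$.

The terms with $w_j<\sqrt\rho$ have total variance $O(\sqrt\rho)$. By Lemma~\ref{lem:anti} again, we may replace them by their mean $v\bar\xi$, where $v$ is $\rho$ times the sum of their weights. At most $\rho^{-3/2}$ terms remain. Their positives are within total variation $\rho^{-3/2}\rho^2=\sqrt\rho$ of a Poisson process with weight intensity $\nu=\rho\sum_j\delta_{w_j}$. Thus $(v,\nu)$ is a type for each of the finitely many values of $V$, and the continuity facts give the claim.\hfill$\square$

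\section{Proof of Theorem~\ref{thm:above}}\label{app:above}
\subsection{Partial Recovery}
The lower bound is Theorem~\ref{thm:lp}(b). For the upper bound, take $v=(1-\tau)/\bar\xi$ and $\nu=(\ln2)\delta_w$, where $w=(1-1/\bar\xi)/\ln2$. As $\tau\to0$, we have $Y=\II(\Pi\ne\emptyset)$ with probability tending to one. So, uniformly in $\beta$,
\[
I_T(\beta)\to2^{\beta-1}h(2^{-\beta})\ge\beta\ln2 .
\]
The last inequality is $-(1-p)\ln(1-p)\ge-p\ln p$ for $p=2^{-\beta}\ge1/2$. Hence $C(\delta)\le1/\ln2$ for every $\delta>0$. For $\delta<\alpha$, apply Theorem~\ref{thm:lp}(a) with miss rate $\delta$ to a fraction $(1-\alpha)/(1-\delta)$ of the samples, and ignore the others. Letting $\delta\to0$ gives $c(\alpha)\le(1-\alpha)/\ln2$.

\subsection{Exact Recovery}
Under our prior there is a Boolean design with at most $(1+\delta)m_{\mathrm B}\le n$ tests and a polynomial-time decoder that succeeds w.h.p.\ (\cite{cghl} and \cite[Theorem 2.1]{bps}). We reproduce all of its outcomes.

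W.h.p.\ every Boolean test with more than $2\rho^{-1}\ln n$ members contains a positive, so we declare those tests positive. For each other test, take volume $v/n$ from every sample, where $v=(1-\tau)/\bar\xi$ and $\tau=\max(\rho,1/k)^{1/4}$. Add volume $(1-1/\bar\xi)\rho/(2\ln n)$ from each member, and fill to volume one with buffer.

Chebyshev's inequality gives $k^{-1}\sum_j\xi_j=\bar\xi+o(\tau)$ and $\sum_j\xi_j^2=O(k)$ w.h.p. Also $\sum_jA_{i,j}^2\le\rho$ for every pool. By Hoeffding's inequality and a union bound, w.h.p.\ every pool has actual volume $1+o(\tau)$ and receives the amount
\[
\frac vk\sum_j(1+\epsilon_{i,j})\xi_j=1-\tau+o(\tau)
\]
of virus from the grand pool, in units of the $\LOD$. So every pool without a positive member is negative. The smallest load is $e^{-O(\sqrt{\ln k})}$ w.h.p., so a positive member adds at least $n^{-o(1)}$. Since $\tau=n^{-\Omega(1)}$, every pool with a positive member is positive.\hfill$\square$

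\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}
Write $t=t_\beta$ and $\Lambda=\ln(1/\beta)$. Then $t\to0$ and $\ln(1/t)=O(\sqrt\Lambda)$, so $\ln(1/(\beta t))\sim\Lambda$. Implied constants depend only on $F$ and the error law. Let $q=\PP(Y=1\mid\Pi)$, and let $q^w\ge q$ be its value after adding a point of weight $w$ and load $t$. We use the jointly convex function
\[
\Hel(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2\le2|p-p'| .
\]

\subsection{A Variance Bound}
For a set $\cU$ of weights, let $I^{\cU}$ be the information between $Y$ and the weak points with weights in $\cU$, given all other points. It equals $\EE[\Ent q+\Ent(1-q)]$, where $\Ent f=\EE f\ln f-\EE f\ln\EE f$ is taken over those weak points.

Rothaus's lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent(\phi^2)\le\Ent((\phi-\EE\phi)^2)+2\Var\phi$. For $0\le f\le1$, it gives
\[
\Ent f\le V_f\big(2+\ln(1/V_f)\big),\qquad V_f=\Var\sqrt f .
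\]
The Poincar\'e inequality for a Poisson process \cite{lp} bounds a variance by the expected squared effect of adding one point, integrated against the intensity. A weak point has at most the effect of a point of load $t$. By Jensen's inequality,
\begin{equation}\label{eq:var}
I^{\cU}\le2V\big(2+\ln(1/V)\big)\quad\text{whenever}\quad\beta\int_{\cU}\EE\,\Hel(q^w,q)\,d\nu\le V\le1 .
\end{equation}

Let $\bar\xi<1$. Then $\EE\,\Hel(q^w,q)\le2\PP(1-2wt\le Z<1)=O(wt)$. This follows from Lemma~\ref{lem:anti} if $wt\le\Delta$, and is trivial otherwise. Since $\int w\,d\nu\le1$, we may take $V=O(\beta t)$ with $\cU$ the set of all weights. This proves (a).

From now on we work in the noisy setting. Fix a small $\eta>0$, and split the weights into
\[
\cU=\{w:wt\le\eta\},\qquad\cB=\{w:wt>\eta\}.
\]
The chain rule and independence give $I_T(\beta)\le I^{\cU}+I^{\cB}$. We bound the two terms, let $\beta\to0$, and then let $\eta\to0$.

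\subsection{Small Weights}
\subsubsection{Smoothing by one dispensing error}
Let $w^*$ be the largest weight in $\Pi$. We claim that on $\{w^*>0\}$,
\begin{equation}\label{eq:smooth}
\EE\big[\Hel(q^w,q)\mid w^*\big]=O\big((wt/w^*)^{7/4}\big).
\end{equation}
Let $P(y)=\PP(1+\epsilon\ge y)$ and $\chi(y)=\min_\pm|y-e_\pm|$. The error density is bounded above and below on its support. So $P$ is Lipschitz, and the derivatives of $\sqrt P$ and $\sqrt{1-P}$ are $O(\chi^{-1/2})$. For $x>0$, considering $\chi(y)\ge2x$ and $\chi(y)<2x$ separately gives
\[
\Hel\big(P(y-x),P(y)\big)=O\big(\min(x,x^2/\chi(y))\big)=O\big(x^{7/4}\chi(y)^{-3/4}\big).
\]
Choose a point of weight $w^*$ without looking at the loads, and call its load $\xi$. By convexity we may condition on the errors of all other points, including the added one. The display then applies with $x\le2wt/(w^*\xi)$ and $y=z/\xi$, where $z$ does not depend on $\xi$. The resulting bound is
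\[
O\Big((wt/w^*)^{7/4}\,\xi^{-1}\sum_\pm|z-e_\pm\xi|^{-3/4}\Big).
\]
The function $F'(\xi)/\xi$ is bounded and integrable. So averaging over $\xi$ proves \eqref{eq:smooth}, uniformly in $z$.

\subsubsection{Arbitrary types with $\bar\xi<1$}
Let $x=wt\le\eta\le\Delta$. The event $\{w^*\le x^{1/4}\}$ contributes $O(x^{5/4})$ to $\EE\,\Hel(q^w,q)$, by Lemma~\ref{lem:anti}. Its complement contributes $O(x^{21/16})$, by \eqref{eq:smooth}. So \eqref{eq:var} applies with $V=O(\eta^{1/4}\beta t)$. For small $\beta$ we obtain
\begin{equation}\label{eq:light}
I^{\cU}=O(\eta^{1/4}\beta t\Lambda).
\end{equation}

\subsubsection{Equal-volume types}
Let $\nu=\lambda\delta_w$ with $wt\le\eta<1/2$. If $\Pi=\emptyset$, then $q^w=q=0$. For $\lambda\le t^{-1/2}$, \eqref{eq:smooth} therefore gives $\lambda\,\EE\,\Hel(q^w,q)=O(t^{5/4})$.

Now let $\lambda>t^{-1/2}$. Except with probability $e^{-\Omega(\lambda)}$, at least $\lambda/4$ points have loads above the median. Condition on such a $\Pi$. A sum of three independent variables whose densities have total variation at most $M$ has Fisher information at most $3M^2/2$ \cite[Proposition 4.1]{bcg}. Reciprocals of Fisher informations are superadditive over independent sums \cite{stam}. Grouping those points in triples, we find that $Z/w$ has Fisher information $O(1/\lambda)$.

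A shift by $x$ changes a law by at most $x^2/4$ times its Fisher information in squared Hellinger distance. The added point shifts $Z/w$ by at most $2t$. By convexity and data processing,
\[
\lambda\,\EE\,\Hel(q^w,q)=O\big(t^2+\lambda e^{-\Omega(\lambda)}\big)=O(t^2).
\]
So \eqref{eq:light} holds for equal-volume types at every $\bar\xi$.

\subsection{Large Weights}
\subsubsection{Reduction to unexpected positive outcomes}
Note that $\nu(\cB)\le t/\eta$. Let $q^0\le q$ be the value of $q$ after deleting the weak points with weights in $\cB$. Put $r=q^0+\beta t(1-q^0)\ge\max(q^0,\beta t)$. Since $r$ depends only on the conditioning in $I^{\cB}$,
\[
I^{\cB}\le\EE\,D(q\|r)\le2\beta t+\EE\big[q\ln(q/r)\big].
\]
Here we used $1-r\ge(1-q)(1-\beta t)$. Fix $\gamma\in(0,1)$. If no point was deleted, then $q\ln(q/r)\le0$. Otherwise it is at most $\ln(1/\gamma)+q\,\II(q^0\le\gamma)\ln(1/(\beta t))$.

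Let $Z_{\cU}$ be the level without any of the points with weights in $\cB$, and let $q_{\cU}=\PP(Z_{\cU}\ge1\mid\Pi)$. Except with probability $t/\eta$, the process $\Pi$ has no such point. Mecke's formula gives
\begin{equation}\label{eq:heavy}
I^{\cB}\le\beta t\Big(2+\frac{\ln(1/\gamma)}\eta\Big)+\beta\ln\frac1{\beta t}\int_{\cB}\Big(p_w+\frac t\eta\Big)d\nu,
\end{equation}
where
\[
p_w=\PP\big(q_{\cU}\le\gamma,\ Z_{\cU}+(1+\epsilon)wt\ge1\big).
\]
For an equal-volume type with its weight in $\cB$, we have $Z_{\cU}=0$ and $p_w\le\kappa_\eq wt$. Together with \eqref{eq:light}, this proves (c).

\subsubsection{Comparison with a background type}
Let $\bar\xi<1$, and put $s=\eta^3$ and $b=\eta^8$. Form a type $T'$ in three steps.
\begin{itemize}
\item Delete the weights in $\cB$.
\item Delete the weights below $b$, and add their volume to $v$.
\item Divide $v$ and all remaining weights by $1+s$.
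\end{itemize}
Then $d(T')\ge\int_{\cB}w\,d\nu$. Let $Z'$ and $Z'^+$ be the level and the highest level of $T'$, built from the same points.

The points with weights below $b$ contribute variance $O(b)$, so $\EE|Z_{\cU}-Z'|=O(\sqrt b+s)=O(\eta^3)$. For $w\in\cB$, the independent variable $(1+\epsilon)wt$ has density $O(1/\eta)$. Replacing $Z_{\cU}$ by $Z'$ in the second condition of $p_w$ therefore changes $p_w$ by $O(\eta^2)$.

Next suppose $Z'^+\ge1$. Consider the following two events, which are independent given $\Pi$.
\begin{itemize}
\item The points with weights below $b$ contribute at least their unconditional mean minus $s/2$.
\item Every other point with weight in $\cU$ has $1+\epsilon\ge(1-s/4)e_+$.
\end{itemize}
Together they imply $Z_{\cU}\ge(1-s/4)(1+s)-s/2\ge1$. By the inequalities of Chebyshev and Markov, the first has conditional probability at least $1/2$, except on a set of $\Pi$ of probability $O(b/s^2)=O(\eta^2)$. The second involves at most $1/b$ points in expectation, and hence at most $\eta^{-10}$ points except with probability $\eta^2$. Choose
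\[
\gamma=\tfrac14\,\PP\big(1+\epsilon\ge(1-s/4)e_+\big)^{\eta^{-10}}>0,
\]
which does not depend on $T$ or $\beta$. Then $\PP(q_{\cU}\le\gamma,\ Z'^+\ge1)=O(\eta^2)$. By \eqref{eq:kappa},
\[
p_w\le\PP\big(Z'^+<1\le Z'+(1+\epsilon)wt\big)+O(\eta^2)\le\frac{\kappa wt}{d(T')}+O(\eta^2).
\]
So $\int_{\cB}p_w\,d\nu\le(\kappa+O(\eta))t$. With \eqref{eq:light} and \eqref{eq:heavy}, this proves (b).\hfill$\square$

\section{Proofs of Theorems~\ref{thm:below} and~\ref{thm:equal}}\label{app:final}
Let $\alpha\to0$ and $\Lambda=\ln(1/\alpha)$. The Gaussian tail estimate $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ gives, for fixed $K$,
\begin{equation}\label{eq:quant}
t_{K\alpha}\sim t_\alpha\sim t_{\alpha/\Lambda},\qquad\Lambda^2t_\alpha\to0,\qquad\ln\frac1{F(\Lambda^2t_\alpha)}\sim\Lambda .
\end{equation}

\subsection{Upper Bounds}
Fix a background type $(v,\nu)$ with spare volume $d>0$, and $z>0$, such that
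\[
p=\PP\big(Z^+<1\le Z+(1+\epsilon)z\big)>0 .
\]
Put $\kappa'=dp/z$, $t=t_{\alpha/\Lambda}$, $t'=\Lambda^2t_\alpha$ and $\alpha'=2F(t')$. We use two types, one for each of the ranges $[\alpha,\alpha']$ and $[\alpha',1]$ in \eqref{eq:lp}.

Type $T_1$ adds to $\nu$ an atom of mass $\lambda=dt/z$ at weight $z/t$, which fills the spare volume. For $\beta\in[\alpha,\alpha']$, write $I_{T_1}(\beta)=\EE\,D(q\|\bar q)$, where $q=\PP(Y=1\mid\Pi)$ and $\bar q=\PP(Y=1\mid\Pi_\beta)$. Restrict the expectation to the event that the background has $Z^+<1$ and the new atom has exactly one point, whose load lies in $[t,t_\beta)$. On this event the strong points cannot make the pool positive by themselves, so $\bar q\le\beta(|\nu|+\lambda)$. Since $D(q\|\bar q)\ge q\ln(1/\bar q)-\ln2$,
\[
I_{T_1}(\beta)\ge\lambda e^{-\lambda}\Big(\beta-\frac\alpha\Lambda\Big)\Big(p\ln\frac1{\beta(|\nu|+\lambda)}-\ln2\Big)\ge(\kappa'-o(1))\,\beta\,t_\alpha\Lambda .
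\]
By \eqref{eq:quant}, this is uniform over $\beta\in[\alpha,\alpha']$.

Type $T_2$ is $(0,\lambda'\delta_{1/\lambda'})$ with $\lambda'=e_-t'$. Any load of at least $t'$ makes it positive. For $\beta\ge\alpha'$, restrict to pools with exactly one point, whose load lies in $[t',t_\beta)$. There $q=1$ and $\bar q\le\lambda'$. So for small $\alpha$,
\[
I_{T_2}(\beta)\ge\lambda'e^{-\lambda'}\,\frac\beta2\,\ln\frac1{\lambda'}\ge\lambda'\beta .
\]
Mass $(1+o(1))/(\kappa't_\alpha\Lambda)$ on $T_1$ and mass $1/\lambda'=o(1/(t_\alpha\Lambda))$ on $T_2$ therefore form a feasible profile. By Theorem~\ref{thm:lp}(a), in both settings,
\begin{equation}\label{eq:ub}
c(\alpha)\le\frac{1+o(1)}{\kappa'\,t_\alpha\Lambda},
\end{equation}
and $\kappa'$ may approach $\kappa$. With the background $(0,0)$, all pools have equal volumes and no buffer. So \eqref{eq:ub} also holds for $c_\eq$, with $\kappa'$ approaching $\kappa_\eq$.

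\subsection{Lower Bounds}
The constraint at $\beta=K\alpha$ gives $C(K\alpha)\ge K\alpha/\sup_TI_T(K\alpha)$, and likewise for $C_\eq$. Let $\bar\xi<1$. Theorem~\ref{thm:lp}(c), Lemma~\ref{lem:pool}(a) and \eqref{eq:quant} give $c(\alpha)=\Omega(1/(t_\alpha\Lambda))$. Comparing with \eqref{eq:ub} shows that $\kappa<\infty$, and proves the noiseless part of Theorem~\ref{thm:below}. In the noisy setting, Lemma~\ref{lem:pool}(b) gives
\[
c(\alpha)\ge\frac{1-1/K-o(1)}{\kappa\,t_\alpha\Lambda}
\]
for every fixed $K$. This completes the proof of Theorem~\ref{thm:below}. The same argument with Lemma~\ref{lem:pool}(c) proves Theorem~\ref{thm:equal}(a).

\subsection{Equal Volumes Without Dispensing Errors}
For $\bar\xi<1$, Theorem~\ref{thm:below} shows that $c_\eq$ is unbounded. Let $\bar\xi\ge1$ and take $T=(0,\lambda\delta_w)$ with $w=1/(\lambda\bar\xi)$. Its members occupy volume $1/\bar\xi\le1$, and $\EE Z=1$.

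Let $Y'$ be the outcome after replacing the weak points by an independent copy. Since $Y$ is a function of $\Pi$ and $h(p)\ge(4\ln2)\,p(1-p)$,
\[
I_T(\beta)=H(Y\mid\Pi_\beta)\ge(2\ln2)\,\PP(Y\ne Y').
\]
As $\lambda\to\infty$, the two standardized levels become jointly normal with correlation $1-s_\beta$, where
\[
s_\beta=\frac{\EE[\xi^2;\ \xi<t_\beta]}{\EE\,\xi^2}=\Phi\big(\Phi^{-1}(\beta)-2\sigma\big).
\]
Such variables have different signs with probability $\arccos(1-s_\beta)/\pi\ge0.45\sqrt{s_\beta}$. Hence $\liminf_{\lambda\to\infty}I_T(\beta)>\frac12\sqrt{s_\beta}$.

The constant $M=\sup_\beta\beta/\sqrt{s_\beta}$ is finite, because $\Phi(z)^2/\Phi(z-2\sigma)\to0$ as $z\to-\infty$. Given $\alpha$, choose $\lambda$ so that $I_T(\beta)\ge\beta/(2M)$ at the finitely many points $\beta=2^{-i}\in[\alpha/2,1]$. Since $I_T$ is nondecreasing, $I_T(\beta)\ge\beta/(4M)$ on $[\alpha,1]$. Theorem~\ref{thm:lp}(a) gives $c_\eq(\alpha)\le4M$ for every $\alpha$, which proves Theorem~\ref{thm:equal}(b).\hfill$\square$

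\begin{thebibliography}{99}
\bibitem{lin} Y. Lin, Y. Ren, J. Wan, M. Cashore, J. Wan, Y. Zhang, P. Frazier, and E. Zhou, ``Group testing enables asymptomatic screening for COVID-19 mitigation: Feasibility and optimal pool size selection with dilution effects,'' arXiv:2008.06642.
\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{sc} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{cghl} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' arXiv:1911.02287.
\bibitem{bps} W. H. Bay, E. Price, and J. Scarlett, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' arXiv:2006.01325.
\bibitem{ggjz} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
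\bibitem{tts} N. Tan, W. Tan, and J. Scarlett, ``Performance bounds for group testing with doubly-regular designs,'' arXiv:2201.03745.
\bibitem{as} G. K. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{cjz} X. Cheng, S. Jaggi, and Q. Zhou, ``Generalized group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{hmr} R. van der Hofstad, N. M\"uller, and C. Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353.
\bibitem{algtgt} A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. M\"uller, C. Riddlesden, and O. Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127.
\bibitem{tms} T.-K. Tran, D. McMorrow, and J. Scarlett, ``Group testing with selectable thresholds,'' arXiv:2607.14448.
\bibitem{lbm} C. Luneau, J. Barbier, and N. Macris, ``Information theoretic limits of learning a sparse rule,'' arXiv:2006.11313.
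\bibitem{li} J. Li, L. Chai, X. Rao, and H. Zhang, ``Robust recovery of sparse support in constrained group testing,'' arXiv:2609.20452.
\bibitem{li2} J. Li, L. Chai, and Y. Lai, ``Sparse identification for automatic large-scale screening: A constraint-aware framework with ultra fast decoding algorithm,'' arXiv:2609.21321.
\bibitem{yjnp} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{jb} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ksw} K. Knudson, R. Saab, and R. Ward, ``One-bit compressive sensing with norm estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{lp} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
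\bibitem{bh} A. D. Barbour and P. Hall, ``On the rate of Poisson convergence,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 95, 1984.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Fisher information and the central limit theorem,'' arXiv:1204.6650.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, 1959.
\end{thebibliography}
\end{document}
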